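# Phase Retrieval of a Gaussian Signal from Time and Fourier Magnitudes: Zero Correlation and the Exact Entropy of the Ambiguity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The two-plane phase retrieval problem asks for a complex signal given its modulus and the modulus of its Fourier transform. It is the problem of Gerchberg and Saxton [1], it is treated in the paper where Fienup analysed the Hybrid Input Output (HIO) algorithm [2], and in quantum mechanics it is Pauli's problem [3]. Its measurement ratio is exactly $\delta=2$. In a comparison of HIO with the Generalized Expectation Consistent (GEC) algorithm [4], Zhang [5] found that at this ratio the two state evolution curves touch at both ends. That note leaves the ordering of the curves unproved, and its prediction covers $\delta<2$ and $\delta>2$ but not $\delta=2$.

Later work does not decide this case either. Dudeja, Ma and Maleki [6] proved that no estimator is correlated with the signal when the sensing matrix is Haar, $\delta<2$ and the measurements are noisy. Maillard et al. [7] predicted by the replica method an all-or-nothing transition at $\delta=2$ for the same ensemble. For deterministic matrices, Xu's theorem [8] implies that almost every signal shares its two moduli with another signal, and special ambiguous pairs can be constructed [9]. On the other hand, two suitable bases distinguish all signals with algebraic entries [10]. These results do not say how many solutions compete with a typical signal, or whether they resemble it.

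This note answers both questions for a Complex Gaussian signal of length $N\to\infty$ and noiseless data. The transform may be the discrete Fourier transform (DFT), or any unitary matrix that has polynomially small entries and does not nearly split into blocks. We prove that **every estimator is asymptotically orthogonal to the signal**, and that **the posterior is spread over $e^{c_*N+o(N)}$ solutions**, where

$$c_*=\log 2\pi-1-\gamma_E=0.2606\ldots \tag{1}$$

and $\gamma_E$ is Euler's constant. One further generic intensity determines the signal, so a limit of small noise or of $\delta\uparrow2$ cannot by itself give these statements.

The proof compares the two algorithms. The determinant of the linearized HIO map bounds the entropy of the posterior from below. GEC with side information bounds it from above by an area between the two state evolution curves. The bounds coincide. Matching an iterative algorithm against an area identity goes back to [11, 12]. State evolution for other classes of nearly deterministic matrices is proved in [13], and the version needed here is proved in Section 4.

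## 2 System Model

Let $U\in\mathbb C^{N\times N}$ be unitary and $x\sim\mathcal{CN}(0,I)$. We observe

$$y=(|x|,|z|),\qquad z=Ux. \tag{2}$$

Up to scale, this is the model of [5] with sensing matrix $2^{-1/2}\binom{I}{U}$. We assume that there are constants $\alpha,\kappa>0$, independent of $N$, such that:

- **(A1)** $\max_{i,j}|U_{ij}|\le N^{-\alpha}$.
- **(A2)** $\sum_{i,j}|U_{ij}|^2(1_S(j)-1_{S'}(i))^2\ge\kappa$ for all $S,S'\subset\{1,\dots,N\}$ that are neither both empty nor both full.

If all $|U_{ij}|^2=1/N$, both hold with $\alpha=1/2$ and $\kappa=1$. This covers the DFT in any number of spatial dimensions, the Walsh–Hadamard transform, and every pair of mutually unbiased bases.

Write $[x]$ for $x$ modulo a global phase. The *fiber* of $y$ is the set of classes with data $y$, and $\pi_y$ is the posterior law of $[x]$. For independent $X,G\sim\mathcal{CN}(0,1)$ define

$$m(\Gamma)=\mathbb E\Big|X-\mathbb E\big[X\,\big|\,|X|,\sqrt\Gamma X+G\big]\Big|^2,\qquad \Delta(\Gamma)=1+2\Gamma-\frac1{m(\Gamma)}. \tag{3}$$

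**Theorem 1** *Assume (A1) and (A2), and let $N\to\infty$.*

*(a) Let $\hat x$ be any unit vector computed from $y$ and from any additional discrete message about $x$ of entropy $o(N)$. Then $N^{-1}\mathbb E|\langle\hat x,x\rangle|^2\to0$.*

*(b) $-N^{-1}\log\pi_y([x])\to c_*$ in probability and in mean. Hence, for each $\varepsilon>0$, some list of at most $e^{(c_*+\varepsilon)N}$ solutions computed from $y$ contains $[x]$ with probability tending to 1. Any list of at most $e^{(c_*-\varepsilon)N}$ classes contains it with probability tending to 0.*

*(c) Let $s=x+w/\sqrt\gamma$, where $\gamma>0$ is fixed and $w\sim\mathcal{CN}(0,I)$ is independent of $x$. Then*

$$\mathrm{mmse}_N(\gamma):=N^{-1}\mathbb E\|x-\mathbb E[x\mid y,s]\|^2\to m(\Gamma_*),$$

*where $\Gamma_*$ is the unique solution of $\Delta(\Gamma_*)=\gamma$. GEC, with a fixed cutoff and a fixed number of iterations, comes arbitrarily close to this error.*

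Part (b) shows that the fiber has at least $e^{c_*N-o(N)}$ points. It does not bound the number of further solutions whose total posterior weight is negligible.

Below, "w.h.p." means with probability tending to 1, and $C$ denotes constants independent of $N$.

## 3 Hybrid Input Output Algorithm

### 3.1 The Linearized Iteration

In this section fibers consist of unit vectors $u=x/\|x\|$, since $\|x\|$ is known from $y$ and independent of $u$. Write $u=Dp$ and $Uu=D'p'$, with $D,D'$ diagonal unitary and $p,p'>0$. Put

$$V=D'^*UD,\qquad W=V^TV. \tag{4}$$

In the coordinates $v=Dc$, the reflections in the two modulus constraints linearize to $c\mapsto-\bar c$ and $c\mapsto-\overline W\bar c$. So two-plane HIO, in its Douglas–Rachford form, linearizes to $(I+W)/2$.

The matrix $W$ is symmetric and unitary, and $Wp=p$. Let $\omega_0=1,\omega_1,\dots,\omega_{N-1}$ be its eigenvalues, and set

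$$\sigma_k=|1-\omega_k|,\qquad \mathcal N(t)=\#\{k\ge0:\sigma_k\le t\}.$$

Since $\operatorname{Im}V=\overline V(W-I)/(2i)$, the singular values of $\operatorname{Im}V$ are $\sigma_k/2$. The differential of $u\mapsto(|u|,|Uu|)$ is

$$\mathcal T\big(D(a+ib)\big)=\big(a,\ (\operatorname{Re}V)a-(\operatorname{Im}V)b\big),\qquad a,b\in\mathbb R^N. \tag{5}$$

Let $Q$ be the law of the moduli of two *independent* uniform unit vectors. Each modulus has density $(N-1)!\,2^{N-1}\prod_jp_j$ on the positive part of the real sphere, and $\mathbb{CP}^{N-1}$ has volume $\pi^{N-1}/(N-1)!$. By (5), the Jacobian of $[u]\mapsto(p,p')$, relative to the uniform law and to $Q$, is

$$\mathcal J(u)=(N-1)!\,(2\pi)^{N-1}\prod_jp_j\prod_ip_i'\prod_{k\ge1}\sigma_k. \tag{6}$$

### 3.2 The Bulk of the Spectrum

Put $\tau=N^{-\alpha/3}$ and $t_0=\sqrt\tau$.

**Lemma 1** *W.h.p., $\mathcal N(t)\le16tN$ for all $t\ge t_0$. Moreover, $\mathbb E\big|\log|\det(I-(1-\tau)W)|\big|\le CN\tau$.*

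**Proof** We first show that, for $0<\rho<1$,

$$\mathbb E\big|\operatorname{tr}(I-\rho W)^{-1}-N\big|\le \frac{C\rho N\tau^2}{(1-\rho)^2}. \tag{7}$$

The matrix $W$ is similar to $D^2U^T\overline{D'}{}^2U$. Replace it by $\Theta H$, where

$$\Theta=\operatorname{diag}\phi(x),\qquad H=U^T\operatorname{diag}\overline{\phi(z)}\,U,\qquad\phi(\zeta)=\zeta^2/\max(|\zeta|,\tau)^2.$$

On contractions, $B\mapsto\operatorname{tr}(I-\rho B)^{-1}$ is $\rho(1-\rho)^{-2}$-Lipschitz in the trace norm. The replacement has expected trace norm at most $2N\tau^2$, so its cost is within (7).

Let $H^{(j)}$ be $H$ with $x_j$ set to zero. As $\phi$ is $2/\tau$-Lipschitz, (A1) gives $\|H-H^{(j)}\|\le2\tau^2|x_j|$. The entry $(I-\rho\Theta H^{(j)})^{-1}_{jj}$ is holomorphic in $\Theta_{jj}$ and equals 1 when $\Theta_{jj}=0$. Its average over the phase of $x_j$ is therefore 1. This bounds the mean in (7).

The map $x\mapsto\Theta H$ is $4\sqrt N/\tau$-Lipschitz into the trace norm. Also $\sqrt N/\tau\le N\tau^2$, since necessarily $\alpha\le1/2$. The Gaussian Poincaré inequality completes (7).

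For $\rho=1-t$, the Poisson kernel $2\operatorname{Re}(1-\rho\omega)^{-1}-1$ is positive on the unit circle, and is at least $1/(4t)$ where $|1-\omega|\le t$. So (7) gives $\mathcal N(t)\le8tN$ with probability at least $1-C\tau$, for each $t\in[t_0,1/2]$. A union bound over dyadic $t$ proves the first claim. The second follows by integrating $\rho\,\partial_\rho\log\det(I-\rho W)=N-\operatorname{tr}(I-\rho W)^{-1}$. ∎

### 3.3 The Eigenvalue Closest to 1

**Lemma 2** *W.h.p., $\min_{k\ge1}\sigma_k\ge b_N:=\exp(-\log^3N)$.*

The idea is that approximate null vectors can be multiplied coordinatewise. One of them would therefore produce an approximate splitting of $U$, which (A2) forbids.

**Proof** We work on the event $\|x\|\le2\sqrt N$. For $\lambda=(\lambda',\lambda'')\in\mathbb R^{2N}$ put

$$\Lambda_1=\operatorname{diag}\lambda',\quad\Lambda_2=U^*\operatorname{diag}(\lambda'')U,\quad\Psi(\lambda)=\Lambda_1-\Lambda_2,\quad L\lambda=\Psi(\lambda)x.$$

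View $L$ as a real $2N\times2N$ matrix, linear in $x$. It annihilates constant vectors, and $L^Tv=(\operatorname{Re}(\bar x v),-\operatorname{Re}(\bar z\,Uv))$, with coordinatewise products.

*1) A derivative bound.* Fix $\eta>0$. We claim that with probability $1-O(1/N)$, for all $\lambda$ and $v$,

$$\|\Psi(\lambda)v\|\le N^5\eta^{-1}\big(\|L\lambda\|+\eta\|\lambda\|\big)\big(\|L^Tv\|+\eta\|v\|\big). \tag{8}$$

Let $\mathbf L=\begin{pmatrix}0&L^T\\L&0\end{pmatrix}$ and $R=\eta(\mathbf L-i\eta)^{-1}$. Let $\xi$ be one real coordinate of $x$. The real and imaginary parts of each entry of $R$ are rational functions of $\xi$, of degree at most $8N$ and bounded by 1. Each has total variation at most $16N$, by counting level crossings as in Spijker's lemma [14]. Since $\xi$ has bounded density, $\mathbb E\sum_\xi\|\partial_\xi R\|\le CN^4$.

So $\sum_\xi\|\partial_\xi R\|\le N^5$ with probability $1-O(1/N)$. Evaluate

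$$\partial_\xi\mathbf L=-\eta^{-1}(\mathbf L-i\eta)\,\partial_\xi R\,(\mathbf L-i\eta)$$

between $(0,v)$ and $(\lambda,0)$. The gradient of $\operatorname{Re}v^*\Psi(\lambda)x$ in $x$ is $\Psi(\lambda)v$, which gives (8).

*2) Squaring.* Suppose that (8) holds, $\|\lambda\|_\infty\le1$ and $\|L\lambda\|\le\eta$. Take $v=i\Lambda_1x$. Then $\operatorname{Re}(\bar xv)=0$ and $Uv=i(\lambda''z+UL\lambda)$, so $\|L^Tv\|\le2\sqrt N\eta$. By (8), $\|\Psi(\lambda)\Lambda_1x\|\le10N^6\eta$. Since $L(\lambda^2)=\Psi(\lambda)\Lambda_1x+\Lambda_2L\lambda$, we get

$$\|L(\lambda^2)\|\le K\eta,\qquad K=11N^6.$$

Now $\lambda^3=(\frac{\lambda+\lambda^2}2)^2-(\frac{\lambda-\lambda^2}2)^2$. If (8) also holds at scale $K\eta$, the polynomial $P(\lambda)=(3\lambda-\lambda^3)/2$ therefore satisfies $\|LP(\lambda)\|\le K^3\eta$.

*3) From a small eigenvalue to a cut.* Put $\eta_0=\sqrt Nb_N$. W.h.p., (8) holds at all scales $K^j\eta_0$ with $j=O(\log N)$.

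Suppose that $\sigma_k<b_N$ for some $k\ge1$. Choose a real unit vector $b\perp p$ with $\|(\operatorname{Im}V)b\|<b_N/2$. Set $\lambda'=b/|x|$ and $\lambda''=(\operatorname{Re}V)b/|z|$. Then $\|L\lambda\|<b_N/2$. Also $\sum\lambda'_j|x_j|^2=0$ and $\sum\lambda_j'^2|x_j|^2=1$, so $\max\lambda-\min\lambda\ge1/(2\sqrt N)$.

Rescale $\lambda$ so that this difference is 1, and subtract the midpoint of the largest gap between its values. Now $\|L\lambda\|\le\eta_0$, both signs occur, and every coordinate has modulus in $[1/(4N),1]$.

The odd polynomial $P$ maps $[0,1]$ to itself. It satisfies $P(t)\ge11t/8$ on $[0,1/2]$ and $1-P(t)\le\frac32(1-t)^2$. After $O(\log N)$ applications, $\lambda$ is within $e^{-N}$ of its sign vector. Hence some pair $(S,S')$ as in (A2) has

$$\|\Psi(1_S,1_{S'})x\|\le\exp(-\log^3N+C\log^2N). \tag{9}$$

*4) No cut is that small.* Let $B=\Psi(1_S,1_{S'})$. Then $\|B\|\le1$, and $c=\|B\|_F^2$ is the sum in (A2). It is the weight of a cut in the bipartite graph with weights $|U_{ij}|^2$.

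At least $c/2$ eigenvalues of $B$ have square at least $\kappa/(2N)$. Thus $\mathbb P(\|Bx\|\le t)\le(2Nt^2/\kappa)^{c/2}$ for small $t$. By [15], a weighted graph on $2N$ vertices whose cuts all weigh at least $\kappa$ has at most $(2N)^{2k}$ cuts of weight at most $k\kappa$, for each integer $k\ge1$.

Group the cuts by $k=\lceil c/\kappa\rceil\le2c/\kappa$, and choose $t$ with $(2Nt^2/\kappa)^{\kappa/4}=(2N)^{-3}$. The union bound is $\sum_{k\ge1}(2N)^{-k}\to0$. As $t\ge N^{-C}$, w.h.p. (9) fails for every cut. ∎

### 3.4 The Weight of the True Solution

The Jacobian determinant of the intensity map is real analytic, and by Lemma 2 it is not identically zero for large $N$. So the normalized data have a density $\ell$ relative to $Q$, and by Sard's theorem they are almost surely a regular value. Fixing the phase of the first coordinate leaves $2N-2$ real quadratic equations in $2N-2$ unknowns. By Bézout's theorem the fiber almost surely has at most $4^N$ points. In particular, one further generic intensity identifies $[x]$.

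**Proposition 1** *For each $\varepsilon>0$, w.h.p. $\pi_y([x])\le e^{-(c_*-\varepsilon)N}$.*

**Proof** We have $|1-(1-\tau)\omega_k|\le\sigma_k+\tau$. Splitting the eigenvalues at $t_0$ and using Lemmas 1 and 2 gives, w.h.p.,

$$\sum_{k\ge1}\log\sigma_k\ge\log|\det(I-(1-\tau)W)|-\frac{N\tau}{t_0}-16t_0N\log(1+1/b_N)\ge-o(N).$$

By the law of large numbers, $\sum\log p_j$ and $\sum\log p_i'$ both equal $-\frac N2(\log N+\gamma_E)+o(N)$. Stirling's formula in (6) gives $\log\mathcal J\ge c_*N-o(N)$ w.h.p. By the area formula, $\pi_y([x])=1/(\mathcal J\ell)$. Finally, $\mathbb P(\ell\le1/N)\le1/N$. ∎

### 3.5 The Number of Nearby Solutions

Let $Z(v)=(v,Uv)$, and let $d$ be the Euclidean distance modulo a global phase. Call a unit vector $u$ *good* if the following hold:

- $\min_{k\ge1}\sigma_k\ge b_N$ and $\min_i|Z(u)_i|\ge N^{-2}$.
- For all $t\ge t_0$, we have $\mathcal N(t)\le16tN$ and $\#\{i:|Z(u)_i|\le t/\sqrt N\}\le6tN$.

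The signal is good w.h.p. This follows from Lemmas 1 and 2, a union bound, and the Dvoretzky–Kiefer–Wolfowitz inequality in each plane.

**Lemma 3** *For each $\varepsilon>0$ there is $h_0>0$ such that, for large $N$, any set of good points of one fiber with diameter at most $h_0$ has at most $e^{\varepsilon N}$ elements.*

**Proof** Fix a good point $u_0$ of the fiber, with differential $\mathcal T$ and moduli $q_i=|Z(u_0)_i|$. Let $t\le1$. If $b$ lies in the span of the right singular vectors of $\operatorname{Im}V$ with $\sigma_k\ge t$, then (5) gives

$$\|\mathcal Tv\|\ge t\|v\|/5,\qquad v=D(a+ib). \tag{10}$$

Consider points $u$ of the fiber with $\|u-u_0\|\le h\le h_0$, and take $t=\max(h^{1/3},t_0)$. Define

$$I(u)=\{i:|Z(u-u_0)_i|>tq_i/15\}.$$

Separating the indices with $q_i\le t/\sqrt N$ gives $|I(u)|\le6tN+450h^2N/t^4$. This is at most $7tN$ when $h_0$ is small and $N$ is large.

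Let $I(u_1)=I(u_2)=I$ and $v=u_1-u_2$. Equality of the moduli says that $\operatorname{Re}(\overline{Z(u_1+u_2)}Z(v))=0$. Hence $|(\mathcal Tv)_i|\le t|Z(v)_i|/15$ for $i\notin I$. Deleting the rows in $I$ therefore leaves a matrix $\mathcal T_I$ with $\|\mathcal T_Iv\|\le t\|v\|/10$.

By (10), $\mathcal T_I$ has at most $23tN$ singular values below $t/5$. The projection $\Pi$ onto the corresponding right singular vectors satisfies $\|\Pi v\|\ge\|v\|/2$. So an $h/2$-separated family with a common set $I$ has at most $9^{23tN}$ members.

Summing over $I$, the good points of the fiber within $h$ of $u_0$ are covered by at most $\exp(C\sqrt t\,N)$ balls of radius $h/2$ centered at good points of the fiber. Iterate this from $h_0$ down to $b_N/N^3$. There are $O(\log^3N)$ steps, and the total number of balls is at most

$$\exp\big(CN(h_0^{1/6}+\sqrt{t_0}\log^3N)\big).$$

Each final ball contains only its center. Indeed, let $v=u_1-u_0$, with the phase chosen to minimize $\|v\|$. Then $b\perp p$, and (10) gives $\|\mathcal Tv\|\ge b_N\|v\|/5$. On the other hand $|(\mathcal Tv)_i|=|Z(v)_i|^2/(2q_i)$, so $\|\mathcal Tv\|\le N^2\|v\|^2$. Thus $v=0$ or $\|v\|\ge b_N/(5N^2)$. ∎

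## 4 Generalized Expectation Consistent Algorithm

### 4.1 The Iteration

The coordinates of a vector $v$ in plane 0 are those of $v$, and in plane 1 they are those of $Uv$. Planes are indexed modulo 2. The algorithm uses $y$ and the side information $s$ of Theorem 1(c). It is GEC [4] in the divergence-free form of [16].

**Algorithm: Two-Plane GEC**

Initialization: $r^0=s$ and $\Gamma_0=\gamma$. For $t=0,1,\dots$

1) Block A: apply a function $\eta_t$ coordinatewise in plane $t$, giving $x^{post}=\eta_t(|x|^2,r^t)$.

2) Extrinsic information: $x^{ext}=(x^{post}-b_tr^t)/a_t$.

3) Block B: $\Gamma_{t+1}=\gamma+\tau_{t+1}^{-1}$ and $r^{t+1}=(\gamma s+\tau_{t+1}^{-1}x^{ext})/\Gamma_{t+1}$.

The constants come from the scalar channel $r=X+G/\sqrt{\Gamma_t}$. The variable $a_tX+b_tr$ is the orthogonal projection of $\eta_t(|X|^2,r)$ on the span of $X$ and $r$. The residual has variance $|a_t|^2\tau_{t+1}$.

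Let $R_0=I_1/I_0$ be the ratio of modified Bessel functions. The ideal $\eta_t$ is the posterior mean $|X|R_0(2\Gamma_t|X||r|)\,r/|r|$. It satisfies $\mathbb E\eta\bar r=1$ and $\mathbb E\eta\bar X=\mathbb E|\eta|^2=1-m$, where $m=m(\Gamma_t)$. Hence

$$b_t=\Gamma_tm,\qquad a_t=1-(1+\Gamma_t)m>0,\qquad\tau_{t+1}=m/a_t,$$

and so

$$\Gamma_{t+1}=\Gamma_t+\gamma-\Delta(\Gamma_t). \tag{11}$$

We multiply the ideal function by a smooth radial cutoff in $(X,r)$. As the cutoff is removed, any fixed number of steps converges to (11), by dominated convergence.

The errors $n^{t+1}=x^{ext}-x$ obey

$$n^0=0,\qquad n^{t+1}=g_t(x,w,n^t), \tag{12}$$

where $g_t$ acts coordinatewise in plane $t$. It has bounded first and second derivatives, and it commutes with a common phase rotation of its arguments.

Let $Z_t\sim\mathcal{CN}(0,\tau_t)$ be independent of $X,G$, with $\tau_0=0$. By construction $g_t(X,G,Z_t)$ is uncorrelated with its three arguments and has variance $\tau_{t+1}$. By Gaussian integration by parts, each of its three real $2\times2$ partial derivatives has mean zero. (The function $g_0$ does not depend on its third argument.)

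### 4.2 Products of Incoherent and Diagonal Matrices

We regard real-linear maps of $\mathbb C^N$ as arrays of $2\times2$ blocks. All matrices below have bounded operator norm. Call $Y$ *negligible* if $\mathbb E\|Y\|_F^2=o(N)$, and *diffuse* if $\mathbb E\sum_{j,l}|Y_{jl}|^4=o(N)$.

Negligible matrices are diffuse, and so are $U$ and $U^*$ by (A1). Multiplication by a block diagonal matrix preserves diffuseness. The block diagonal part of a diffuse matrix is negligible, by Cauchy–Schwarz.

We use the Gaussian covariance formula

$$\operatorname{Cov}(F,F')=\int_0^1\mathbb E\langle\nabla F(\Xi),\nabla F'(\Xi_\rho)\rangle\,d\rho, \tag{13}$$

where $\Xi$ is a standard real Gaussian vector and $\Xi_\rho$ is a $\rho$-correlated copy.

**Lemma 4** *Let $D_1,\dots,D_k$ be bounded block diagonal $C^1$ functions of $\Xi$. Assume that they are $C$-Lipschitz in the Frobenius norm and that each $\mathbb ED_i$ is negligible. Then $Y=U_0D_1U_1\cdots D_kU_k$ is diffuse for all choices $U_i\in\{U,U^*\}$.*

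**Proof** We use induction on $k$. For a matrix $P$, let $\hat P$ have entries $|P_{jl}|^2$. Its row and column sums are bounded, so $\|\hat P\|\le C$. Diffuseness means $\mathbb E\|\hat P\|_F^2=o(N)$.

Write $Y=P_iD_iQ_i$ for each $i$. By Cauchy–Schwarz, $\|\nabla Y_{jl}\|^2\le C\sum_i(\hat P_i\hat Q_i)_{jl}$. The $L^4$ Gaussian Poincaré inequality and the induction hypothesis give

$$\mathbb E\sum_{j,l}|Y_{jl}-\mathbb EY_{jl}|^4\le C\sum_i\mathbb E\|\hat P_i\|_F^2=o(N).$$

It remains to show that $\mathbb EY$ is negligible. Write $Y=U_0D_1Y'$. The term $\mathbb ED_1\,\mathbb EY'$ is negligible. The rest consists of the covariances $\operatorname{Cov}(d_j,Y'_{jl})$, where $d_j$ is one of the four entries of the $j$-th block of $D_1$.

Write $Y'=P'D_iQ_i$ for $i\ge2$. By (13), the matrix of covariances is a sum over $i$ of averages of matrices $MQ_i$, where

$$M_{jl}=P'_{jl}K_{jl},\qquad K_{jl}=\big\langle\nabla d_j(\Xi),\nabla(D_i)_{ll}(\Xi_\rho)\big\rangle.$$

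The Lipschitz bounds give $\sum_l|K_{jl}|^2\le C$. Hence $\|M\|_F^2\le C\sqrt N\,\|\hat P'\|_F$, which has mean $o(N)$ because $P'$ is diffuse. ∎

### 4.3 The Distribution of the Iterates

Say that random vectors $(Y_j)_{j\le N}$ have *local limit* $Y$ if $N^{-1}\sum_j|\mathbb E\varphi(Y_j)-\mathbb E\varphi(Y)|\to0$ for every bounded continuous $\varphi$. The coordinates of the iterates are Lipschitz functions of $(x,w)$, and they are centered by phase symmetry. They are thus uniformly subgaussian, so $\varphi$ may also grow quadratically.

**Proposition 2** *Under (A1), for each fixed $t$, the coordinates of $(x,w,n^t)$ in plane $t$ have local limit $(X,G,Z_t)$.*

**Proof** Run (12) also on a $\rho$-correlated copy $(x',w')$. For a plane $b$, form the collection of $x,w,x',w'$ and of all $n^k,n'^k$ with $k\le t$ and $k\equiv b$. We prove the following by induction on $t$, for all $\rho\in[0,1]$ and both $b$. The coordinates of this collection in plane $b$ have a circular Gaussian local limit, in which the errors are independent of the inputs and $n^k$ has variance $\tau_k$. The case $t=0$ is immediate.

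Assume the claim for $t$. A *letter of type $b$* is a matrix that is block diagonal in plane $b$, with blocks $\varphi(\text{coordinates of the collection})$. Here $\varphi$ is bounded, has a bounded continuous derivative, and satisfies $\varphi(e^{i\theta}\,\cdot)=e^{i\theta}\varphi(\cdot)e^{-i\theta}$. Letters of one type are closed under sums, products and transposes.

By the induction hypothesis, the mean of a letter is a constant block plus a negligible matrix. That block commutes with rotations, so it is a complex scalar and commutes with $U$. Thus every letter is a scalar plus a *centered* letter, meaning one with negligible mean.

A *reduced word* is a product of centered letters of alternating types. By Lemma 4, a reduced word that contains a letter of type $1-b$ is diffuse in plane $b$. Its diagonal blocks in that plane are therefore negligible.

Let $k\le t+1$ and $k\equiv b$. The partial derivatives of $g_0,\dots,g_t$ give centered letters. By the chain rule, the derivative $J$ of $n^k$ in $x$ or $w$ is a sum of reduced words beginning with type $1-b$. So $J$ has negligible diagonal blocks in plane $b$.

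Let $J'$ be another such derivative, for either copy, and expand $JJ'^T$. When two letters of the same type meet in the middle, split their product into a centered letter and a scalar. Absorb the scalar into a neighbor and repeat. The result is a scalar plus reduced words that contain a letter of type $1-b$. So the diagonal blocks of $JJ'^T$ in plane $b$ equal one deterministic constant, up to a negligible error.

Now let $Y_j$ be the real vector of $j$-th coordinates of the collection at level $t+1$. It is a centered function of a standard Gaussian vector $\Xi$ that generates both copies. As in [17], formula (13) gives

$$\mathbb E[Y_j\varphi(Y_j)]=\mathbb E[\mathcal K_j\nabla\varphi(Y_j)],\qquad\mathcal K_j=\int_0^1DY_j(\Xi_{\rho'})\,DY_j(\Xi)^T\,d\rho'.$$

Each block of the integrand involves only two copies of the iteration, with correlation $\rho'$ or $\rho\rho'$. The previous two paragraphs and dominated convergence give $N^{-1}\sum_j\mathbb E\|\mathcal K_j-K\|\to0$. Here $K$ is a constant covariance matrix whose blocks between errors and inputs vanish.

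Taking $\varphi(Y)=e^{it\theta\cdot Y}$ and solving the resulting differential equation in $t\in[0,1]$ yields

$$\big|\mathbb Ee^{i\theta\cdot Y_j}-e^{-\theta^TK\theta/2}\big|\le\|\theta\|^2\,\mathbb E\|\mathcal K_j-K\|.$$

This proves the Gaussian local limit, which is circular by phase symmetry. Computing $N^{-1}\mathbb E\|n^{t+1}\|^2$ in plane $t$ identifies the new variance as $\tau_{t+1}$. ∎

In particular, the mean squared error per coordinate of $x^{post}$ at step $t$ converges to its value in the scalar channel with precision $\Gamma_t$.

## 5 State Evolution

In the normalization of [5], the input variance of Block A is $1/(1+\Gamma)$. The curve of Block A is $1/(\Gamma-\Delta(\Gamma))$ and that of Block B is $(\delta-1)/\Gamma$. So $\Delta$ is the distance between the two curves at $\delta=2$, measured in precision. The inequality left unproved as Theorem 3 of [5] is equivalent to $\Delta\ge0$. We need the stronger fact that $\Delta$ increases.

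**Theorem 2** *We have $\Delta(0)=0$, $\Delta'>0$ on $(0,\infty)$, and $\Delta(\Gamma)\to\infty$ as $\Gamma\to\infty$. Moreover,*

$$\int_0^\infty m(\Gamma)\Delta'(\Gamma)\,d\Gamma=c_*. \tag{14}$$

**Proof** Consider a signal of modulus 1 and uniform phase, observed at signal-to-noise ratio $t$. The posterior of its phase is von Mises, with a concentration $k$ that has density $\frac k{2t}e^{-t-k^2/4t}I_0(k)$. Write $\langle\cdot\rangle_t$ for the average over $k$. The minimum mean squared error and the mutual information are

$$m_1(t)=\langle1-R_0^2\rangle_t,\qquad i(t)=2t-\langle\log I_0\rangle_t.$$

Since $|X|^2$ is exponentially distributed, $m(\Gamma)=\Gamma^{-2}\int_0^\infty t\,m_1(t)e^{-t/\Gamma}dt$.

Put $f(t)=t\,m_1(t)-\frac12$ and $\psi=f''+4f'+4f$. Appendix A shows that $\psi>0$ for $t>0$ and that $\int_0^\infty\psi=\infty$. Let $c=1/(1+2\Gamma)$. Integrating by parts, with $f(0)=-\frac12$ and $f'(0)=1$, gives

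$$\frac{m(\Gamma)-c}{c^2}=\int_0^\infty\psi(t)e^{-t/\Gamma}\,dt. \tag{15}$$

The right side has positive derivative in $\Gamma$. Therefore

$$m'>2c^2-4cm\ge-2m^2,\qquad\text{so}\qquad\Delta'=2+m'/m^2>0.$$

Also, $\Delta$ equals $c/m$ times the expression in (15), and $m\le1/(1+\Gamma)\le2c$. Hence $\Delta\to\infty$.

By the I-MMSE identity [18], $\int_0^\Gamma m=\mathbb E\,i(\Gamma|X|^2)$. Thus

$$\int_0^\Gamma m\Delta'=2\,\mathbb E\,i(\Gamma|X|^2)+\log m(\Gamma).$$

As $t\to\infty$, $k$ concentrates at $2t$, and $\langle k\rangle_t=2t+\frac12+o(1)$. We have $\log I_0(k)=k-\frac12\log(2\pi k)+o(1)$ and $1-R_0^2\sim1/k$. Hence $2i(t)=\log(4\pi t)-1+o(1)$ and $t\,m_1(t)\to\frac12$.

Both $2i(t)-\log(1+t)$ and $t\,m_1(t)$ are bounded. Dominated convergence gives

$$2\,\mathbb E\,i(\Gamma|X|^2)=\log(4\pi\Gamma)-1-\gamma_E+o(1),\qquad2\Gamma m(\Gamma)\to1.$$

This proves (14). ∎

Define $\bar m(\gamma)=m(\Delta^{-1}(\gamma))$. This function is continuous and decreases from 1 to 0, and (14) says that $\int_0^\infty\bar m=c_*$.

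The recursion (11) increases while $\Gamma_t<\Gamma_*$, and $\Gamma_*$ is its only fixed point. So $\sup_t\Gamma_t\ge\Gamma_*$. By Proposition 2, GEC with a suitable cutoff and number of iterations has limiting error at most $\bar m(\gamma)+\varepsilon$, for any $\varepsilon>0$. Consequently

$$\limsup_{N\to\infty}\mathrm{mmse}_N(\gamma)\le\bar m(\gamma). \tag{16}$$

## 6 Comparison

We now prove Theorem 1 by comparing Proposition 1 with (16). Let $H_N=H([x]\mid y)$ be the Shannon entropy of the posterior. Proposition 1 gives

$$\liminf H_N/N\ge c_*. \tag{17}$$

### 6.1 The Entropy as an Area

The conditional I-MMSE identity [18] reads $I(x;s\mid y)=N\int_0^\gamma\mathrm{mmse}_N$. The global phase accounts for at most $I(x;s\mid[x])\le\log(1+\gamma N)$ of this information. Hence

$$\frac{H_N}N=\int_0^\gamma\mathrm{mmse}_N+\frac{H([x]\mid y,s)}N+o(1). \tag{18}$$

To bound the second term, fix $\varepsilon$ and take $h_0$ from Lemma 3. By (16) and Markov's inequality, $x/\|x\|$ lies within $h_0/2$ of $\mathbb E[x\mid y,s]/\|x\|$, except with probability $C\bar m(\gamma)/h_0^2+o(1)$.

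If this happens and the signal is good, then $[x]$ belongs to a set of at most $e^{\varepsilon N}$ points determined by $(y,s)$. Otherwise it is one of at most $4^N$ points. Thus

$$\limsup_N\frac{H([x]\mid y,s)}N\le\varepsilon+\frac{C\bar m(\gamma)}{h_0^2},$$

and so

$$\lim_{\gamma\to\infty}\limsup_N\frac{H([x]\mid y,s)}N=0. \tag{19}$$

### 6.2 The Size of the Ambiguity

By (16), (18), (19) and the reverse Fatou lemma, $\limsup H_N/N\le\int_0^\infty\bar m=c_*$. With (17), this gives $H_N/N\to c_*$.

The nonnegative variable $-N^{-1}\log\pi_y([x])$ is w.h.p. at least $c_*-\varepsilon$, and its expectation tends to $c_*$. It therefore converges to $c_*$ in probability and in mean.

For the long list, take the solutions with posterior weight at least $e^{-(c_*+\varepsilon)N}$. In any short list, the members with weight at most $e^{-(c_*-\varepsilon/2)N}$ have total weight at most $e^{-\varepsilon N/2}$, and w.h.p. $[x]$ has such a weight. This proves (b).

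### 6.3 The MSE with Side Information

By (17), (18) and (19),

$$\limsup_{\gamma\to\infty}\ \limsup_N\int_0^\gamma(\bar m-\mathrm{mmse}_N)\le0.$$

By (16), the negative part of the integrand tends to zero in $L^1$ on bounded intervals. Hence so does the positive part. Since $\mathrm{mmse}_N$ is monotone and $\bar m$ is continuous, $\mathrm{mmse}_N(\gamma)\to\bar m(\gamma)$ for each $\gamma>0$. This proves (c).

### 6.4 The Correlation without Side Information

Let $B$ be the additional message in (a), and put $F=\mathbb E|\langle\hat x,x\rangle|^2$. Draw $w$ independently of $(x,B)$. At side information level $\gamma'$, the estimator $\hat x\hat x^*s$ has total error $N-F+1/\gamma'$, and the zero estimator has total error $N$. So the I-MMSE identity gives

$$I(x;s\mid y,B)\le\gamma(N-F)+\int_0^\gamma\min(N,1/\gamma')\,d\gamma'=\gamma(N-F)+O(\log N).$$

On the other hand,

$$I(x;s\mid y,B)\ge I(x;s\mid y)-H(B)\ge\gamma N\,\mathrm{mmse}_N(\gamma)-o(N).$$

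By (c), $\limsup F/N\le1-\bar m(\gamma)$ for every $\gamma>0$. Letting $\gamma\to0$ proves (a). ∎

## A The Proof of the Positivity of ψ

Write $a=R_0(k)$, and put

$$T=a/k,\quad R=a',\quad E=T-R,\quad d=E/k,\quad S=T^2+R^2,\quad v=1-a^2.$$

The Bessel equation gives $v=T+R$. Also $R>0$, since it is the variance of the cosine of a von Mises angle. Differentiation gives

$$T'=-d,\qquad R'=d-2aR,\qquad d'=(2aR-3d)/k. \tag{20}$$

Hence $(k^3d)'=2k^2aR>0$, so $E>0$ for $k>0$.

The density of $k$ is the planar heat kernel multiplied by $e^{-t}I_0$. Let $\mathcal L=\partial_k^2+(1/k+2a)\partial_k$. For smooth even $\varphi$ with bounded derivatives, integration by parts gives

$$\partial_t\langle\varphi\rangle_t=\langle\mathcal L\varphi\rangle_t,\qquad\text{and}\qquad\langle\varphi\rangle_t=t\Big\langle\frac2k(\varphi'+a\varphi)\Big\rangle_t\ \text{ if }\varphi(0)=0. \tag{21}$$

From (20), using $ad=TE$ and $akd^2=TE^2$, we obtain

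$$\mathcal Lv=-2S,\qquad S'=-2kd^2-4aR^2,$$

$$\mathcal LS=8d^2-16TRE+8R^2-12R^2v-4TE^2.$$

Let $\varphi=(\mathcal L+2)v=2v-2S$, so that $\varphi(0)=1$. Since $f=t\langle v\rangle_t-\frac12$, (21) gives

$$\psi=t\langle(\mathcal L+2)\varphi\rangle_t+2\langle\varphi-1\rangle_t=t\langle\Omega\rangle_t,\qquad\Omega=(\mathcal L+2)\varphi+\frac4k\big(\varphi'+a(\varphi-1)\big).$$

The two parts of $\Omega$ are

$$(\mathcal L+2)\varphi=4v-8S-16d^2+32TRE-16R^2+24R^2v+8TE^2,$$

$$\frac4k\big(\varphi'+a(\varphi-1)\big)=16d^2-16TR+32TR^2+8Tv-8TS-4T.$$

Adding them, and writing $u=\frac14-R$, we find

$$\Omega=4R\,(1-6R-2T+6R^2+6TR+4T^2)=4R\,\big(16u^2-14uE+4E^2+\tfrac32E\big).$$

The quadratic form in $(u,E)$ is positive definite, because $14^2<4\cdot16\cdot4$. So $\Omega>0$ and $\psi>0$.

As $k\to\infty$, we have $T\to0$ and $R\sim1/(2k^2)$, so $\Omega\sim2/k^2$. Since $k$ concentrates at $2t$, it follows that $\psi(t)\ge1/(Ct)$ for large $t$. Hence $\int_0^\infty\psi=\infty$. ∎
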